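# The Approximation Threshold of Nash Social Welfare with One Supermodular Agent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how well the Nash social welfare can be approximated when $m$ items are divided among a fixed number $n\ge2$ of agents, one supermodular and the others additive. The problem is NP-hard to approximate within $m^{1-1/n-\epsilon}$ for every $\epsilon>0$, so two agents already rule out every constant factor. We give a polynomial-time $O((m/\log m)^{1-1/n})$-approximation. This order of growth is optimal for polynomially many value queries and, under the randomized Exponential Time Hypothesis, for valuations given by circuits.

## 1 INTRODUCTION

An instance of the Nash social welfare (NSW) problem has a set $A$ of $n$ agents, a set $B$ of $m$ indivisible items, and a valuation $v_a:2^B\to\mathbb R_{\ge0}$ for each agent. An allocation is a partition $alloc=\{B_a\}_{a\in A}$ of $B$, and its welfare is
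$$NSW(alloc)=\Big(\prod_{a\in A}v_a(B_a)\Big)^{1/n}.$$
We write $OPT$ for the largest possible welfare. An allocation of welfare at least $OPT/c$ is a $c$-approximation.

This objective is a standard compromise between fairness and efficiency, and it has good approximations when items are substitutes. Complements behave differently. Bebchuk [4] proved that one supermodular agent among additive agents makes every constant factor NP-hard. That reduction needs $m/2$ additive agents, whose valuations encode a graph. It leaves open what happens with few agents, and whether any guarantee is possible there. We answer both questions with matching bounds.

## 2 PRELIMINARIES

All valuations are monotone and satisfy $v(\emptyset)=0$. Logarithms are binary. We write $H$ for the binary entropy function, and use that a $D$-element set has at most $2^{H(\eta)D}$ subsets of size at most $\eta D$ when $\eta\le1/2$. The *weight* of a vector is the fraction of its coordinates that are nonzero. Randomized algorithms must succeed with probability at least $2/3$.

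*Classes of valuation functions.*

1. The *counting* valuation is $v(S)=|S|$.
2. An *additive* valuation has the form $v(S)=\sum_{j\in S}v(\{j\})$.
3. A *supermodular* valuation satisfies $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$.

If $r$ is the rank function of a matroid on $B$, then $r$ is monotone and submodular. Hence
$$v(S)=r(B)-r(B\setminus S)\tag{1}$$
is a supermodular valuation.

Except in Section 10, there is one supermodular agent $g$, and there are $k=n-1$ additive agents $1,\dots,k$ with explicitly given rational values. A *value query* returns $v_g(S)$ for a chosen set $S$.

Suppose the additive agents are counting agents. If together they hold the set $T$, the AM–GM inequality gives
$$NSW(alloc)^n\le v_g(B\setminus T)\,(|T|/k)^k.\tag{2}$$
Splitting any set $T$ with $|T|\ge k$ as evenly as possible gives
$$OPT^n\ge v_g(B\setminus T)\,(|T|/(2k))^k.\tag{3}$$

We use the following published results.

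**Fact 2.1** (balanced codes [1]). Given $N$, one can construct in time polynomial in $N$ a binary matrix $G$ with $N$ columns such that $Gx$ has weight in $[0.48,0.52]$ for every nonzero $x\in\mathbb F_2^N$.

**Fact 2.2** (linear-degree extractors [19]). For each $\beta\in(0,1)$ there is a constant $C$ and a polynomial-time computable family of maps $\mathrm{Ext}:\{0,1\}^p\times[D]\to\{0,1\}^q$, one for each sufficiently large $p$, with the following properties. First, $D\le Cp$ and $q\ge\beta p/2$. Second, if $y$ is uniform on a set of at least $2^{\beta p}$ strings and $i\in[D]$ is uniform and independent of $y$, then $\mathrm{Ext}(y,i)$ is within statistical distance $1/10$ of uniform.

**Fact 2.3** ([3]). NSW with additive valuations has a deterministic polynomial-time approximation algorithm with factor $1.45$, and in particular with factor $2$.

**Fact 2.4** (isolation [17]). In randomized polynomial time one can add parity constraints to a formula on $N$ variables, without adding variables, so that a satisfiable formula is left with exactly one solution with probability $\Omega(1/N)$.

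## 3 PRIOR WORK

For additive valuations, NSW is APX-hard [14]. Barman, Krishnamurthy and Vaish [3] obtained the factor $e^{1/e}+\epsilon$, and Viswanathan [18] recently went below $e^{1/e}$. Constant factors are also known for submodular valuations [10] and, with demand queries, for subadditive valuations [6].

The closest result is that of Bebchuk [4] described above. Later, Pyne, Viswanathan, Yang and Zick [15] considered binary submodular preferences over complementary pairs of items. They showed that it is NP-hard to decide whether every agent can get positive utility. In both reductions the number of agents grows linearly with the number of items. We know of no earlier bounds on the approximation factor for one supermodular agent and a fixed number of additive agents, beyond those inherited from the additive case.

Our proofs borrow several ideas.

- The first three steps of our reduction are a known route to the hardness of the minimum distance of a code. The gap between rank one and higher rank is from Austrin and Khot [2], in the simplified form of Bhattiprolu, Guruswami, Lee and Ren [5]. We include the proof for completeness.
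- The remaining steps are in the spirit of Feige and Reichman [8], who proved $m^{1-\epsilon}$ hardness for satisfying rational linear equations under randomized reductions, and of Zuckerman's derandomization [19]. We need a version for homogeneous systems that controls every nonzero vector.
- Gaining a logarithm by exhaustive search over small subsets is a standard device; see Halldórsson [13].
- The rank functions with a hidden set in Section 9 are those of Goemans, Harvey, Iwata and Mirrokni [12] and of Svitkina and Fleischer [16]. Turning a query bound into computational hardness by encoding a unique witness in the hidden set is due to Dobzinski and Vondrák [7].

## 4 MAIN RESULT

The *randomized Exponential Time Hypothesis* (randomized ETH) asserts that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

**Theorem.** Consider NSW with $m$ items, one supermodular agent and $n-1$ additive agents.

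1. For every fixed $n\ge2$ and $\epsilon>0$, it is NP-hard to approximate NSW within $m^{1-1/n-\epsilon}$. If $n$ may be as large as $m^\epsilon$, it is NP-hard even to decide whether $OPT>0$.
2. For every fixed $n\ge2$ and $c>0$, a deterministic polynomial-time algorithm with value queries achieves the factor $\max\{1,\,c\,(m/\log m)^{1-1/n}\}$.
3. Fix $n\ge2$ and assume randomized ETH. When $v_g$ is given by a Boolean circuit, no randomized polynomial-time algorithm achieves a factor $o((m/\log m)^{1-1/n})$.
4. Let $1\le n-1\le m/2$. The number of value queries needed for a finite factor is $\Theta\big(\binom m{n-1}\big)$. For $\binom m{n-1}^4\le Q\le2^m$, the best factor achievable with $Q$ value queries is $\Theta((m/\log Q)^{1-1/n})$. The implied constants are absolute, and the bounds hold for both deterministic and randomized algorithms.

All the lower bounds hold when the additive agents are counting agents and $v_g$ takes values in $\{0,\dots,m\}$.

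With $n=2$, part 1 already implies the theorem of [4]. It replaces a constant factor by $m^{1/2-\epsilon}$, and $m/2$ distinct additive agents by one counting agent. Part 2 shows that the exponent is optimal for every fixed $n$.

Part 1 is proved in Sections 5–7, part 2 in Section 8, and parts 3 and 4 in Section 9. Section 10 adds an elementary observation: with two supermodular agents, every finite factor is NP-hard for every $n\ge2$.

## 5 REDUCTION

We reduce from satisfiability of a circuit $\Phi$ made of NAND gates. Its wires, meaning its inputs and gate outputs, are numbered $1,\dots,N$, and wire $N$ is the output.

Fix a rational $\delta\in(0,1/2)$ and put $\beta=\delta/3$. Let $C$ be the constant of Fact 2.2 for this $\beta$. Choose a rational $\eta\in(0,1/15)$ with $C\,H(\eta)\le\beta$, and then an integer $t$ with $0.9^t\le\eta$. All of these are constants.

- **Linearize the circuit.** Let $\mathcal L$ be the space of symmetric matrices $X$ over $\mathbb F_2$, indexed by $0,\dots,N$, that satisfy
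$$X_{0i}=X_{ii}\ \text{ for all } i,\qquad X_{NN}=X_{00},\qquad X_{ll}=X_{00}+X_{ij}\ \text{ for each gate } l=\mathrm{NAND}(i,j).$$

- **Encode the matrices.** Take $G$ from Fact 2.1 with $N+1$ columns. Define the linear code $\mathcal C_1=\{GXG^\top:X\in\mathcal L\}$.

- **Amplify the gap.** Let $\mathcal C_2$ be the tensor power $\mathcal C_1^{\otimes t}$, and let $h=3^t$. For a word $w\in\mathcal C_2$, list the sums $w_{j_1}+\dots+w_{j_h}$ over all ordered $h$-tuples of coordinates, with repetitions allowed. These lists form a linear code $\mathcal C_3$ of some length $M\ge4$ and dimension $d\le M$. A basis of $\mathcal C_3$ gives linear forms $\lambda_0,\dots,\lambda_{M-1}$ such that $x\mapsto(\lambda_j(x))_j$ is a bijection from $\mathbb F_2^d$ onto $\mathcal C_3$.

- **Define the test items.** Take the extractor of Fact 2.2 for the least admissible $p$ with $\beta p/2\ge\log M$, and put $W=2^p$. Thus
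$$M\le W^{\beta/2}\qquad\text{and}\qquad M\le2^q.\tag{4}$$
Create an item for each triple $(y,s,E)$, where $y\in\{0,1\}^p$, $s\in\{0,\dots,M-1\}$, and $E\subseteq[D]$ has size at most $\eta D$. Number these items $\tau=1,2,\dots$. Reading extractor outputs as integers, associate with item $\tau=(y,s,E)$ the set
$$J_\tau=\{(\mathrm{Ext}(y,i)+s)\bmod M:\ i\in[D]\setminus E\}.$$

- **Attach a linear form to each item.** Let $K=\mathbb F_2(z)$ be the field of rational functions in $z$, and regard the $\lambda_j$ as forms on $K^d$. Test item $\tau$ carries the form
$$\mu_\tau(x)=\sum_{j\in J_\tau}z^{\tau j}\lambda_j(x).$$
Add $d$ *coordinate items* carrying the forms $x_1,\dots,x_d$. The test items and coordinate items make up $B$.

- **Define the agents.** There are $k$ counting agents, and the agent $g$ has valuation
$$v_g(S)=\dim_K\{x\in K^d:\ \text{the form of every item outside } S \text{ vanishes at } x\}.$$

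Let $r(T)$ be the rank of the forms carried by $T$. The coordinate items ensure $r(B)=d$. So $v_g$ has the form (1) and is supermodular.

Both $M$ and $W$ are polynomial in $N$. There are at most $2^{H(\eta)D}\le W^\beta$ choices of $E$. By (4) and $M\ge4$,
$$W\le m\le W^{1+\beta}M+d\le W^{1+2\beta}.\tag{5}$$
The coefficients of the forms are polynomials of degree at most $mM$. Hence the matrix describing $v_g$ can be written out in polynomial time.

The values of $v_g$ are also computable in polynomial time. Each minor of this matrix has degree at most $dmM$. To find $r(T)$, substitute for $z$ each of $dmM+1$ distinct elements of a polynomial-size extension of $\mathbb F_2$, and take the largest rank obtained.

The property we will use is that $v_g(B\setminus T)\ge1$ exactly when some nonzero vector annihilates all the forms in $T$. The counting agents can therefore take many items, while leaving $g$ a positive value, only if many of the forms have a common nonzero root.

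## 6 MAIN THEOREM

**Theorem 6.1.** The valuation constructed in Section 5 satisfies $v_g(B)\le m^\delta$, and:

- if $\Phi$ is satisfiable, some $T\subseteq B$ has $|T|\ge m^{1-\delta}$ and $v_g(B\setminus T)\ge1$;
- if $\Phi$ is unsatisfiable, every $T\subseteq B$ with $|T|>m^\delta$ has $v_g(B\setminus T)=0$.

**Corollary 6.2.** Fix $\epsilon>0$, and consider one supermodular agent and $n-1$ counting agents. For each fixed $n\ge2$, approximating NSW within $m^{1-1/n-\epsilon}$ is NP-hard. On instances with $n\le m^\epsilon$, deciding whether $OPT>0$ is NP-hard.

*Proof.*

We may assume that $\epsilon<1/2$ is rational. Take $\delta=\epsilon/3$. By padding $\Phi$, we may assume that $m$ exceeds any given constant.

Let $n$ be fixed. By Theorem 6.1, (3) and (2),
$$OPT^n\ge\Big(\frac{m^{1-\delta}}{2k}\Big)^k\ \text{ if $\Phi$ is satisfiable},\qquad OPT^n\le m^\delta\Big(\frac{m^\delta}k\Big)^k\ \text{ otherwise}.$$
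The ratio between the two bounds on $OPT$ is
$$\big(m^{1-2\delta}/2\big)^{k/n}m^{-\delta/n}\ \ge\ \tfrac12\,m^{1-1/n-2\delta}\ >\ m^{1-1/n-\epsilon}.$$
Evaluating the allocation returned by an approximation algorithm with this factor would therefore decide satisfiability.

For the second claim, take $k=\lfloor m^\delta\rfloor+1$. Then $n\le m^\epsilon$ and $k\le m^{1-\delta}$. We have $OPT>0$ exactly when some $T$ with $|T|\ge k$ has $v_g(B\setminus T)>0$. By Theorem 6.1, this holds exactly when $\Phi$ is satisfiable. ∎

## 7 PROOF OF MAIN THEOREM

**Lemma 7.1.** If $\Phi$ is satisfiable, $\mathcal C_3$ contains a nonzero word of weight at most $\eta$. Otherwise, every nonzero word of $\mathcal C_3$ has weight at least $1/3$.

*Proof.*

A symmetric matrix of rank one over $\mathbb F_2$ equals $uu^\top$ for some $u\ne0$. If it lies in $\mathcal L$, the equations $u_0u_i=u_i$ force $u_0=1$. The other equations then say that $u_1,\dots,u_N$ are the wire values of an accepting computation. Conversely, every accepting computation gives such a matrix. So $\mathcal L$ contains a matrix of rank one if and only if $\Phi$ is satisfiable.

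If $X=uu^\top$, then $GXG^\top=(Gu)(Gu)^\top$ is nonzero and has weight at most $0.52^2<0.3$.

Now let $X$ have rank at least two, with independent columns $u,u'$. A coordinate in which $Gu$ or $Gu'$ is nonzero is nonzero in exactly two of the vectors $Gu$, $Gu'$, $G(u+u')$. Hence at least a $\frac32\cdot0.48$ fraction of the rows of $GX$ are nonzero. Each such row gives a row of $GXG^\top$ of weight at least $0.48$. So $GXG^\top$ has weight at least $\frac32\cdot0.48^2>1/3$.

Minimum distance is multiplicative under tensor products. Thus $\mathcal C_2$ has a nonzero word of weight at most $0.3^t$ in the satisfiable case. In the unsatisfiable case, all its nonzero words have weight at least $1/h$.

A word of $\mathcal C_2$ of weight $\omega$ produces a word of $\mathcal C_3$ of weight
$$f(\omega)=\tfrac12\big(1-(1-2\omega)^h\big).$$
Since $h$ is odd, $f$ is strictly increasing, and a union bound gives $f(\omega)\le h\omega$. If $0<\omega\le0.3^t$, then $0<f(\omega)\le0.9^t\le\eta$. If $\omega\ge1/h$, then $f(\omega)\ge(1-e^{-2})/2>1/3$. ∎

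**Notation 7.2.** For $x\in K^d$, let $U(x)=\{j:\lambda_j(x)\ne0\}$.

**Lemma 7.3.** If $\Phi$ is satisfiable, some nonzero $x\in K^d$ annihilates the forms of at least $W$ items.

*Proof.*

By Lemma 7.1, there is a nonzero $x\in\mathbb F_2^d$ with $|U(x)|\le\eta M$. Fix $y$, and define
$$E_s=\{i\in[D]:(\mathrm{Ext}(y,i)+s)\bmod M\in U(x)\}.$$
The average of $|E_s|$ over all $s$ is $D|U(x)|/M\le\eta D$. So for some $s$ the triple $\tau=(y,s,E_s)$ is an item. Its set $J_\tau$ is disjoint from $U(x)$, and hence $\mu_\tau(x)=0$. This gives one item for each of the $W$ strings $y$. ∎

**Lemma 7.4.** If $U\subseteq\{0,\dots,M-1\}$ has size at least $M/3$, then at most $MW^{2\beta}$ test items $\tau$ satisfy $J_\tau\cap U=\emptyset$.

*Proof.*

Fix $s$, and let $U_s=\{u\in\{0,\dots,2^q-1\}:(u+s)\bmod M\in U\}$. By (4), each residue has at least $\lfloor2^q/M\rfloor\ge2^q/(2M)$ preimages. So $U_s$ has density at least $1/6$.

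Let $Y_s$ be the set of strings $y$ for which at most $\eta D$ indices $i$ have $\mathrm{Ext}(y,i)\in U_s$. If $|Y_s|\ge W^\beta$, then Fact 2.2 gives $\eta\ge1/6-1/10=1/15$, contrary to the choice of $\eta$. Hence $|Y_s|<W^\beta$.

If $\tau=(y,s,E)$ and $J_\tau$ misses $U$, then $E$ contains every $i$ with $\mathrm{Ext}(y,i)\in U_s$. Therefore $y\in Y_s$. There are $M$ choices of $s$ and at most $W^\beta$ choices of $E$, which proves the bound. ∎

**Lemma 7.5.** If $\Phi$ is unsatisfiable, every nonzero $x\in K^d$ annihilates the forms of at most $W^{3\beta}$ items.

*Proof.*

Clear denominators, so that $x=\sum_l z^lx^{(l)}$ with $x^{(l)}\in\mathbb F_2^d$. Some $x^{(l)}$ is nonzero. The $\lambda_j$ have coefficients in $\mathbb F_2$, so $U(x)\supseteq U(x^{(l)})$. Lemma 7.1 then gives $|U(x)|\ge M/3$. By Lemma 7.4, at most $MW^{2\beta}$ test items have $J_\tau\cap U(x)=\emptyset$.

Consider any other test item with $\mu_\tau(x)=0$. Here a nonempty sum of nonzero polynomials $z^{\tau j}\lambda_j(x)$ vanishes, so two of its terms have the same degree. That is,
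$$\tau j+\deg\lambda_j(x)=\tau j'+\deg\lambda_{j'}(x)$$
for some distinct $j,j'\in U(x)$. For our fixed $x$, the pair $(j,j')$ determines $\tau$. So there are at most $M^2$ such items.

Adding the coordinate items and using (4) and $M\ge4$, the total is at most
$$MW^{2\beta}+M^2+d\le3W^{5\beta/2}\le W^{3\beta}.\qquad∎$$

To finish, note that (4) and (5) give $v_g(B)=d\le m^\delta$, as well as $W\ge m^{1-2\beta}\ge m^{1-\delta}$ and $W^{3\beta}\le m^\delta$. Lemmas 7.3 and 7.5 now yield the two cases of Theorem 6.1. ∎

## 8 ALGORITHM

The algorithm uses only the monotonicity of $v_g$. We assume $k\le m$, since otherwise $OPT=0$.

**Theorem 8.1.** The following guarantees are achieved deterministically, with polynomial time per query.

(a) With $\binom mk$ value queries, the factor $(2m/k)^{1-1/n}$.

(b) For any integer $1\le\ell\le m$, with at most $4m^22^\ell\binom mk$ value queries, the factor $(24m/\ell)^{1-1/n}$.

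*Proof.*

The algorithm goes through a list of candidate sets $T$. For each one, it gives $B\setminus T$ to $g$ and divides $T$ among the additive agents by Fact 2.3. It returns the best of these allocations.

Assume $OPT>0$. Fix an optimal allocation $(B_g^*,B_1^*,\dots,B_k^*)$, and put $T^*=B\setminus B_g^*$. Suppose some candidate $T\subseteq T^*$ satisfies
$$\prod_{i=1}^kv_i(T\cap B_i^*)\ge\rho^{-k}\prod_{i=1}^kv_i(B_i^*).\tag{6}$$
Then $v_g(B\setminus T)\ge v_g(B_g^*)$, and Fact 2.3 loses at most $2^k$ in the product. So the output is a $(2\rho)^{k/n}$-approximation.

For each $i$, pick an item of $B_i^*$ that agent $i$ values most, and let $a_i>0$ be its value. Let $F^*$ be the set of these $k$ items.

(a) The candidates are all sets of size $k$. We have $a_i\ge v_i(B_i^*)/|B_i^*|$ and $\prod_i|B_i^*|\le(m/k)^k$. So $F^*$ satisfies (6) with $\rho=m/k$.

(b) Choose a prime $P$ with $m<P\le2m$, and identify $B$ with $\{0,\dots,m-1\}$. For $\alpha,\sigma\in\mathbb Z_P$ with $\alpha\ne0$, let
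$$I_{\alpha,\sigma}=\{j\in B:(\alpha j+\sigma)\bmod P<\ell\}.$$
This set has at most $\ell$ elements. The candidates are the sets $F\cup I$, where $|F|=k$ and $I$ is a subset of some $I_{\alpha,\sigma}$. There are at most $4m^22^\ell\binom mk$ of them.

Choose $(\alpha,\sigma)$ uniformly, and consider the candidate $T=F^*\cup(I_{\alpha,\sigma}\cap T^*)$. Each item lies in $I_{\alpha,\sigma}$ with probability $\ell/P$. Two distinct items both lie in it with probability $\frac{\ell(\ell-1)}{P(P-1)}\le(\ell/P)^2$, so covariances are nonpositive. Therefore $X_i=v_i(I_{\alpha,\sigma}\cap B_i^*)$ has mean $\nu_i=(\ell/P)\,v_i(B_i^*)$ and variance at most $a_i\nu_i$. Chebyshev's inequality gives $\Pr[X_i<\nu_i/2]\le4a_i/\nu_i$.

Put $Y_i=v_i(T\cap B_i^*)$. Since $Y_i\ge\max\{X_i,a_i\}$,
$$\mathbb E\Big[\frac{\nu_i}{Y_i}\Big]\le2+\frac{\nu_i}{a_i}\cdot\frac{4a_i}{\nu_i}=6.$$
Hence some pair $(\alpha,\sigma)$ has $\sum_i\nu_i/Y_i\le6k$. For this pair, AM–GM gives $\prod_iY_i\ge6^{-k}\prod_i\nu_i$. So (6) holds with $\rho=6P/\ell\le12m/\ell$. ∎

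Part 2 of the main result follows. Fix $n$ and $c$, choose an integer $C'\ge24$ with $\sqrt{24/C'}\le c$, and take $\ell=\lceil C'\log m\rceil$. The running time is polynomial, and the factor is at most $c\,(m/\log m)^{1-1/n}$. For the finitely many $m$ for which $1\le\ell\le m$ fails, use exhaustive search.

## 9 MATCHING LOWER BOUNDS

In this section all additive agents are counting agents.

**Definition 9.1.** Let $a\ge0$ and $b\ge1$ be integers, and let $R\subseteq B$ satisfy $|R|\ge a$ and $|B\setminus R|\ge b$. The function
$$r_R(T)=\min\big\{|T\setminus R|+\min\{|T\cap R|,a\},\ a+b\big\}$$
is the rank function of a truncated partition matroid, and $r_R(B)=a+b$. Let $v_R$ be the supermodular valuation obtained from it by (1). Explicitly,
$$v_R(B\setminus T)=\max\{a+b-|T|,\ b-|T\setminus R|,\ 0\}.\tag{7}$$
We say that $T$ *exposes* $R$ if $|T\cap R|>a$ and $|T\setminus R|<b$. If $T$ does not expose $R$, the middle term of (7) can be dropped, so
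$$v_R(B\setminus T)=\max\{a+b-|T|,\ 0\}.\tag{8}$$

**Lemma 9.2.** Let $v_g=v_R$ with $|R|\ge k$. Then $OPT>0$. If the set held by the counting agents in $alloc$ does not expose $R$, then
$$OPT\ge\Big(\frac b{a+b}\Big)^{1/n}\Big(\frac{|R|}{2(a+b)}\Big)^{1-1/n}NSW(alloc).$$

*Proof.*

Since $v_R(B\setminus R)=b$, inequality (3) gives $OPT^n\ge b\,(|R|/(2k))^k$. By (2) and (8), $NSW(alloc)^n\le(a+b)((a+b)/k)^k$. Comparing the two bounds proves the claim. ∎

**Theorem 9.3.** Let $1\le k\le m/2$.

(a) A randomized algorithm with any finite factor needs at least $\frac23\binom mk-1$ value queries.

(b) If $\binom mk^4\le Q\le2^m$, the best factor achievable with $Q$ value queries lies between
$$\Big(\frac m{512\log Q}\Big)^{1-1/n}\qquad\text{and}\qquad\Big(\frac{192\,m}{\log Q}\Big)^{1-1/n}.$$
The lower bound holds for randomized algorithms, and the upper bound is deterministic.

*Proof.*

Take an algorithm that makes at most $Q$ queries. Fix its coins and answer its queries by the right side of (8), which is itself a supermodular valuation. Record the complement of each queried bundle, and the set finally held by the counting agents. These are at most $Q+1$ sets, and they do not depend on $R$. If none of them exposes $R$, the run on $v_R$ is identical and its output does not expose $R$.

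(a) Take $a=k-1$, $b=1$, and a uniformly random $R$ of size $k$. Only $R$ itself exposes $R$. By (8), giving any other set to the counting agents yields zero welfare, whereas $OPT>0$. The success probability, averaged over $R$, is thus at most $(Q+1)/\binom mk$.

(b) For the lower bound we may assume $m\ge512\log Q$, since otherwise the bound is below $1$. Let $a=b=\ell=\lceil\log(Q+1)\rceil+1$. From $\binom mk\ge2^k$ we get $k\le\ell\le2\log Q$. Choose $R$ uniformly among the sets of size $\lfloor m/16\rfloor$. Then $|R|\ge m/32\ge\ell$, so Definition 9.1 and Lemma 9.2 apply.

A fixed set $T$ exposes $R$ only if $|T|>\ell$ and more than half of $T$ lies in $R$. Any $j$ given items all lie in $R$ with probability at most $16^{-j}$. By a union bound over subsets, a set with $|T|>\ell$ exposes $R$ with probability at most
$$2^{|T|}\,16^{-|T|/2}=2^{-|T|}\le2^{-\ell-1}.$$
So some recorded set exposes $R$ with probability at most $(Q+1)2^{-\ell-1}\le1/4$. In all other cases, Lemma 9.2 shows that the algorithm loses a factor of at least
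$$2^{-1/n}\Big(\frac{|R|}{4\ell}\Big)^{1-1/n}\ge\Big(\frac{|R|}{8\ell}\Big)^{1-1/n}\ge\Big(\frac m{512\log Q}\Big)^{1-1/n}.$$

For the upper bound, use Theorem 8.1(a) if $\log Q<24$. Otherwise use Theorem 8.1(b) with $\ell=\lfloor\frac14\log Q\rfloor-2\ge\frac18\log Q$. Since $m\le\binom mk\le Q^{1/4}$, it makes at most $Q$ queries. ∎

Together with Theorem 8.1(a), this proves part 4 of the main result. We turn to part 3. To keep the logarithmic factor, we encode a satisfying assignment in $R$ so that it can be recovered from $O(\log m)$ items of any exposing set.

**Theorem 9.4.** Fix $n\ge2$. Suppose a randomized polynomial-time algorithm $\mathcal A$ achieves a factor $o((m/\log m)^{1-1/n})$ for $n-1$ counting agents and one supermodular agent whose valuation is given by a Boolean circuit. Then randomized ETH is false.

*Proof.*

Fix a small rational $\delta>0$, and choose a rational $\gamma\in(0,1)$ with $4H(\gamma/4)\le\delta$. Let $\varphi$ be a 3-CNF formula on $N$ variables, with $N$ large. Put
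$$m=2^{\lceil\delta N\rceil},\qquad a=4N,\qquad b=\lfloor\gamma N\rfloor.$$
Apply Fact 2.4 to $\varphi$, and call the result $\psi$. Give each of $m$ items $j$ an equation $\langle p_j,x\rangle=q_j$, where all $p_j\in\mathbb F_2^N$ and $q_j\in\mathbb F_2$ are uniform and independent. Let $R_x$ be the set of items whose equations $x$ satisfies.

*The decoder.* Given $T\subseteq B$, fail if $|T|<4N$. Otherwise take the first $4N$ items of $T$. For each way of deleting at most $b$ of them, solve the equations of the remaining items. If that system has at most $m^2$ solutions, test each of them against $\psi$. Return the first solution of $\psi$ found, and fail if there is none. There are at most $2^{4NH(\gamma/4)}\le m$ deletion patterns, so the decoder runs in time $m^3\,\mathrm{poly}(N)$.

*The instance.* On a bundle $S$, the circuit for $v_g$ runs the decoder on $T=B\setminus S$. If the decoder returns $x$, the circuit outputs the right side of (7) with $R=R_x$. Otherwise it outputs the right side of (8). This circuit can be built in time $(mN)^{O(1)}$, with an absolute exponent.

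Run $\mathcal A$ on this instance, stopping it at its polynomial time bound. Apply the decoder to the set that it gives to the counting agents, and accept if a solution of $\psi$ is returned. An unsatisfiable $\varphi$ is never accepted.

*The satisfiable case.* With probability $\Omega(1/N)$, $\psi$ has a unique solution $x^*$. Condition on such a $\psi$, and put $R=R_{x^*}$. With probability $1-o(1)$, both of the following hold.

(i) $m/3\le|R|\le2m/3$.

(ii) The equations of any $3N$ items have at most $m^2$ common solutions.

Claim (i) holds because $|R|$ is binomial with parameters $m$ and $1/2$. If (ii) fails, then some $e=2\log m$ linearly independent vectors are orthogonal to $p_j$ for $3N$ items $j$. A union bound over the items and the vectors bounds the probability of this by
$$m^{3N}\cdot2^{eN}\cdot2^{-3Ne}=m^{-N}.$$

Assume (i) and (ii), and let $T$ expose $R$. Then $|T|>4N$, and fewer than $b\le N$ of its first $4N$ items lie outside $R$. Deleting those items leaves at least $3N$ equations, all satisfied by $x^*$. By (ii), the decoder finds $x^*$. The decoder never returns any other vector, on any input. Hence the circuit computes exactly $v_R$, and the instance is a legal input for $\mathcal A$.

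We have $a+b\le5N$, $b\ge\gamma N/2$ and $N\le(\log m)/\delta$. By Lemma 9.2, an allocation that does not expose $R$ loses a factor of at least
$$\Big(\frac\gamma{10}\Big)^{1/n}\Big(\frac{\delta\,m}{30\log m}\Big)^{1-1/n}.$$
For large $N$, this exceeds the factor of $\mathcal A$. So whenever $\mathcal A$ succeeds, its output exposes $R$, and we accept.

One trial therefore accepts a satisfiable formula with probability $\Omega(1/N)$. Running $O(N)$ trials decides 3-SAT in time $2^{O(\delta N)}\mathrm{poly}(N)$, where the constant in the exponent depends only on $\mathcal A$. Since $\delta$ was arbitrary, randomized ETH is false. ∎

## 10 TWO SUPERMODULAR AGENTS

Unless P = NP, the guarantee of Section 8 cannot be extended to a second supermodular agent.

**Proposition 10.1.** For every fixed $n\ge2$, deciding whether $OPT>0$ is NP-hard with two identical supermodular agents and $n-2$ additive agents. This holds even when all values are integers bounded by $m^2$.

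*Proof.*

It suffices to treat $n=2$, since each further agent can be given a new item and made to value only that item.

We reduce from Minimum Bisection, which is NP-complete [9]. The input is a graph on an even number $m$ of vertices and an integer $0\le b\le m^2/4$. The question is whether some set $S$ of $m/2$ vertices has $\mathrm{cut}(S)\le b$. Let the items be the vertices, and give both agents the valuation
$$v(S)=\max\{0,\ w(S)-\theta\},\qquad\text{where } w(S)=m|S|-\mathrm{cut}(S)\ \text{ and }\ \theta=m^2/2-b-1\ge0.$$

The cut function is submodular and all degrees are below $m$, so $w$ is supermodular and increasing. The marginal value of an item under $v$ is nondecreasing both in $w(S)$ and in the item's marginal value under $w$. Both quantities are nondecreasing in $S$, so $v$ is supermodular.

A bisection with at most $b$ cut edges gives both agents positive value. Conversely, suppose both agents have positive value, and the smaller bundle $S$ has $m/2-j$ vertices. Then $v(S)>0$ gives $\mathrm{cut}(S)\le b-mj$. Moving any $j$ vertices into $S$ increases the cut by at most $mj$, and so gives a bisection with at most $b$ cut edges. ∎
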